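# The Size of Optimal Randomized Smoothing: Tight Worst-Case Bounds for Linear and Semidefinite Noise Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomized smoothing selects a noise distribution at every input so as to maximize the average certified radius. A finite convex program for this selection confines the noise to a family of finite size. We determine the cost of this restriction for $\ell_2$ attacks and noise supported in a Euclidean ball of $\mathbb R^d$, in the worst case over instances with separated classes on which Gaussian smoothing is confident.

Suppose that the family is fixed before the base classifier, and let $T$ lie between a large constant and a small multiple of $\sqrt d$. To improve on the worst-case Gaussian radius by a factor $T$, the necessary and sufficient size is $\exp(\Theta(T\sqrt d))$ for a linear program and $\exp(\Theta(T^2\log(d/T^2)))$ for a semidefinite or semi-infinite one. Thus linear programs of size $e^{\sqrt d}$ gain only a bounded factor, whereas sum-of-squares densities of polynomial size gain any prescribed constant. These impossibility results bound the true radius and allow arbitrary dependence on the input. If the family may be tailored to the instance, the same rates govern the global Lipschitz certificate, but the worst-case gain in the true radius at size $N$ becomes $\Theta(\min\{\sqrt d,\sqrt{1+\log N}\})$.

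## 1. Introduction

Randomized smoothing defends a classifier against adversarial inputs by averaging it over noise, usually Gaussian (Cohen et al., 2019). Anderson et al. (2022) propose to optimize the noise instead, separately at each input and with full knowledge of the base classifier. They bound the radius from below using a Lipschitz constant and arrive at linear programs over measures. Two of their numerical steps confine these measures to a polytope. Discretizing the dual restricts the noise to a fixed grid, and interpolating between $N$ solved subproblems restricts it to the convex hull of $N$ measures. They leave the development of efficient solvers open.

Several limits on smoothing are known. Blum et al. (2020) and Kumar et al. (2020) treat a single noise distribution. Yang et al. (2020) let the noise vary with the input, and bound certificates that use only the smoothed class probabilities. Súkeník et al. (2022) bound certificates of this kind for input-dependent Gaussian variances. Additional information about the classifier can improve such certificates (Ettedgui et al., 2022), and selecting among finitely many noise levels helps in practice (Sun et al., 2025). These works do not determine how much true robustness a classifier-aware selection from a large convex family can provide.

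In this work, we answer that question up to absolute constants, for $\ell_2$ attacks and noise in a Euclidean ball. The table gives the best worst-case gain over Gaussian smoothing for families of size $N$, on the instances of Definition 1. Every entry is capped at $\sqrt d$, and $k$ is roughly the largest integer with $\binom{d+k}{k}\le N$.

| Family | Fixed in advance: true radius and certificate | Tailored: Lipschitz certificate | Tailored: true radius |
|---|---|---|---|
| Polyhedral | $1+\log N/\sqrt d$ | $1+\log N/\sqrt d$ | $\sqrt{1+\log N}$ |
| Semidefinite or semi-infinite | $\sqrt k$ | $\sqrt k$ | $\sqrt{1+\log N}$ |

Our notion of size comes from extension complexity (Yannakakis, 1991), where large gaps between linear and semidefinite descriptions are known (Braun et al., 2012). The closest result there is that of Fawzi (2018): polyhedral approximations of the $d\times d$ density matrices need $e^{\Omega(\sqrt d)}$ inequalities. In our problem there is no prescribed body to approximate, since a good family need not resemble any Gaussian. We handle this by transporting an arbitrary family to Gaussian space and building the hard classifier from the transport potential.

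### 1.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $m$ for Lebesgue measure. The finite signed Borel measures on $X$ form $\mathcal M(X)$, and the probability measures form $\mathcal P(X)$. The norm $\|\cdot\|_{\rm TV}$ is normalized to equal the $L^1$ norm of a density. Let $\gamma_v=\mathcal N(v,I_d)$ and $\gamma=\gamma_0$, and let $\delta_v$ be the point mass at $v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All proofs appear in the appendices.

## 2. Problem Formulation

### 2.1. Optimal Smoothing

Fix $R>0$, and put $X=B(R)$ and $\sigma=R/(20\sqrt d)$. A *base classifier* is a Borel map $g$ from $\mathbb R^d$ to the probability simplex in $\mathbb R^n$. A *scheme* is any map $\mu\colon\mathbb R^d\to\mathcal P(X)$. Following Anderson et al. (2022), define

$$g^\mu(x)=E_{\epsilon\sim\mu(x)}\,g(x+\epsilon),\qquad f^\mu(x)\in\arg\max_i g_i^\mu(x),$$

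$$r^\mu(x,y)=\inf\{|x'-x|:f^\mu(x')\ne y\}.$$

We call $r^\mu$ the *true radius*. With $C(\mu)=\max_i\operatorname{Lip}(g_i^\mu)$, their *Lipschitz certificate* is

$$r^\mu(x,y)\ge\frac{2g_y^\mu(x)-1}{2C}\qquad\text{for every positive }C\ge C(\mu).\tag{1}$$

We write $g^\sigma$ for the average of $g$ under the noise $\mathcal N(0,\sigma^2I_d)$.

**Definition 1.** A base classifier $g$ and a data distribution $D$ form an *admissible instance* if there are sets $S_1,\dots,S_n$ at pairwise distance at least $R$ such that $x\in S_y$ for $D$-almost every $(x,y)$, and $g_i^\sigma\ge0.9$ on $S_i$.

On such instances Gaussian smoothing certifies a radius of at least $\sigma$ (Cohen et al., 2019), and a halfspace shows that its true radius can be $O(\sigma)$. We therefore measure gains in units of $\sigma$.

### 2.2. Noise Families

**Definition 2.** A nonempty set $\mathcal Q\subseteq\mathcal P(X)$ is a *family of size $N$* of one of the following types.

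1. *Polyhedral:* $\mathcal Q$ is an affine image of a polyhedron defined by at most $N$ inequalities and any number of equations.
2. *Semidefinite:* $\mathcal Q$ is an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices.
3. *Semi-infinite:* $\mathcal Q$ is the intersection of $\mathcal P(X)$ with a subspace of $\mathcal M(X)$ of dimension at most $N$.

The third type has $N$ coefficients and possibly infinitely many nonnegativity constraints. Further constraints that depend on $x$ and $g$, such as the gradient constraints of Anderson et al. (2022), only remove options and are not counted. Nonlinear parameterizations, such as Gaussians with a free mean, are not covered.

The optimal average radius available from $\mathcal Q$ is

$$p^\star(\mathcal Q;g,D)=\sup_{\mu\colon\mathbb R^d\to\mathcal Q}E_{(x,y)\sim D}\,r^\mu(x,y).$$

Let $k(N)$ be the largest $k\in\{1,\dots,d\}$ with $\binom{d+k}{k}\le N$, or $1$ if there is none. Set

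$$T(N)=\begin{cases}\min\{\sqrt d,\ 1+\log N/\sqrt d\}&\text{for the polyhedral type},\\ \sqrt{k(N)}&\text{for the other two types}.\end{cases}$$

**Theorem 1.** *For each of the three types and all $d,N\ge1$,*

$$\sup_{\mathcal Q}\ \inf_{(g,D)}\ p^\star(\mathcal Q;g,D)\asymp\sigma\,T(N),$$

*where $\mathcal Q$ ranges over families of that type and size $N$, and $(g,D)$ over admissible instances with any number of classes.*

Theorem 1 follows from Theorems 2 and 3 below. All statements scale with $R$, so from now on we take $\sigma=\sqrt3$ and $R=20\sqrt{3d}$.

Let $\rho$ be $\gamma$ conditioned on $B(6\sqrt d)$, and let $\kappa=\rho*\rho$. We will use

$$\gamma(|z|>6\sqrt d)\le e^{-12d},\qquad\|\rho-\gamma\|_{\rm TV}\le2e^{-12d},\qquad\|\rho*\delta_u-\rho\|_{\rm TV}\le|u|.\tag{2}$$

The first two bounds follow from Gaussian concentration. For a radially nonincreasing density, the last distance is twice the mass of a central slab of width $|u|$. This proves the third bound, for $\gamma$ as well as for $\rho$.

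## 3. Upper-Bounding the Certified Radius

We first extract what is needed from the size of a family. Part (i) adapts the factorization argument of Yannakakis (1991), and part (ii) uses a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Lemma 1.** *(i) A polyhedral family of size $N$ lies in the convex hull of $N+1$ elements of $\mathcal P(X)$.*

*(ii) If a nonempty set $\mathcal Q\subseteq\mathcal P(B(r))$ spans a space of dimension at most $M$, then some $\Pi_0\in\mathcal P(B(r))$ satisfies $\nu\le2M\Pi_0$ for all $\nu\in\mathcal Q$.*

In particular, a family of size $N$ of any type spans a space of dimension at most $N^2+1$. The main step is to find one decision region and two nearby inputs that every measure in the family classifies differently.

**Proposition 1.** *Let $\mathcal Q\subseteq\mathcal P(B(\sqrt d))$ be nonempty, and assume one of the following.*

1. *$\mathcal Q$ has at most $M$ elements, and $t=1+\log M/\sqrt d$.*
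2. *$\mathcal Q$ spans a space of dimension at most $M$, an integer $\ell\ge1$ satisfies $16M^{3/2}\le(d/(8\ell))^\ell$, and $t=\sqrt\ell$.*
3. *$t=\sqrt d$.*

*Then there are a Borel set $A$ and a vector $v$, with $\|v\|_\infty\le2$ and $\|v\|_\infty\lesssim t/\sqrt d$, such that every $\nu$ in the convex hull of $\mathcal Q$ satisfies*

$$P_{\epsilon\sim\nu}(v+\epsilon\in A)\ge0.98,\qquad P_{\epsilon\sim\nu}(-v+\epsilon\in A)\le0.02.$$

The region has the form $\{z:\varphi(z+v)>\varphi(z-v)\}$, where $\varphi$ is a convex transport potential associated with $\mathcal Q$. For a random direction $v$, the curvature of $\varphi$ along $v$ dominates its slope at most points, under all measures in $\mathcal Q$ at once. By comparison, a random halfspace and a union bound give only $t\asymp\sqrt{1+\log M}$, which is $d^{1/4}$ rather than a constant at $M=e^{\sqrt d}$.

**Theorem 2.** *For every family $\mathcal Q$ of size $N$ there is an admissible two-class instance with the following properties. The distribution $D$ is uniform on two points with different labels, and $g$ classifies both correctly. The components of $g$ are continuously differentiable and $(1/\sigma)$-Lipschitz. Every scheme $\mu\colon\mathbb R^d\to\mathcal Q$ has $r^\mu\lesssim\sigma T(N)$ at both points.*

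This instance satisfies Assumptions 1–4 of Anderson et al. (2022). Since the theorem concerns the true radius, it applies to every objective and every certificate, including those based on local Lipschitz constants.

## 4. Attaining the Bound

### 4.1. From Gaussian Shifts to Lipschitz Schemes

For $1\le T\le\sqrt d$, let $\eta=1/(100T^2)$. Fix a maximal $\eta$-separated set $V\subseteq B(T)$ containing $0$. It is an $\eta$-net with at most $(300T^3)^d$ points. A convex set $\mathcal Q_0\subseteq\mathcal P(B(7\sqrt d))$ has *reach $T$* if, for each $v\in V$, it contains a measure $\nu_v$ with $\|\nu_v-\gamma_v\|_{\rm TV}\le\eta$.

**Proposition 2.** *Let $\mathcal Q_0$ have reach $T$. For every admissible instance there is a scheme with values in $\{\nu*\kappa:\nu\in\mathcal Q_0\}\subseteq\mathcal P(X)$ such that $C(\mu)\le68/T$ and $g_i^\mu\ge0.8$ on $S_i$ for all $i$.*

The scheme draws random class weights, picks the shift with the best penalized weighted confidence, and averages over the draw. This adapts the functional Steiner point of Sellke (2020), and it avoids any dependence on the number of classes.

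### 4.2. Approximating the Shifts

**Lemma 2.** *Let $1\le T\le\sqrt d$.*

*(i) Some convex hull of at most $e^{c_0T\sqrt d}$ measures has reach $T$, where $c_0$ is an absolute constant.*

*(ii) Let $j\ge25T^2$ be an integer. The set of probability measures $q\,\mathbf 1_{B(7\sqrt d)}\,\gamma$, where $q$ is a sum of squares of polynomials of degree at most $j$, has reach $T$.*

Part (i) is a soft-covering argument (Wyner, 1975), based on the decomposition used for Gaussian common information (see Yu & Tan, 2022).

**Theorem 3.** *For each type and each $N$, there is a family $\mathcal Q$ of size $N$ such that every admissible instance has a scheme $\mu\colon\mathbb R^d\to\mathcal Q$ with $C(\mu)\lesssim1/(\sigma T(N))$ and $g_i^\mu\ge0.8$ on $S_i$ for all $i$.*

By (1), these schemes certify a radius $\gtrsim\sigma T(N)$ at every data point. Hence, for the best families fixed in advance, the Lipschitz certificate loses only a constant factor in the worst case. Theorem 3 is an existence result. Its schemes use the sets $S_i$ and exact expectations, and they belong to the relaxed feasible set $\mathcal F'$ of Anderson et al. (2022), which constrains only $C(\mu)$.

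## 5. Families Tailored to the Instance

Interpolating between solved subproblems produces a polytope that depends on $g$ and on the data. This freedom does not improve the worst-case Lipschitz certificate.

**Theorem 4.** *For each $d$ there is one admissible two-class instance, with continuously differentiable $(1/\sigma)$-Lipschitz components $g_i$, such that $C(\mu)\gtrsim1/(\sigma T(N))$ for every $N$, every family $\mathcal Q$ of size $N$, and every scheme $\mu\colon\mathbb R^d\to\mathcal Q$.*

On this instance, no convex interpolation of $e^{\sqrt d}$ measures certifies more than $O(\sigma)$ through (1), however the measures and weights are chosen. The classifier contains infinitely many patterns spread over an unbounded region, so the argument relies on $C(\mu)$ being a global constant. The true radius behaves differently.

**Theorem 5.** *For each of the three types and all $d,N\ge1$, with the same ranges as in Theorem 1,*

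$$\inf_{(g,D)}\ \sup_{\mathcal Q}\ p^\star(\mathcal Q;g,D)\asymp\sigma\min\{\sqrt d,\sqrt{1+\log N}\}.$$

For tailored polyhedral families of size $\lceil e^{\sqrt d}\rceil$, the worst-case true radius therefore exceeds the worst-case certificate by a factor of order $d^{1/4}$.

## 6. Conclusions and Future Work

We have determined the worst-case radius that convex noise families of a given size provide on admissible Euclidean instances. Among families fixed in advance, polyhedral ones need size exponential in $\sqrt d$ to gain more than a bounded factor. Sum-of-squares densities gain any constant factor at polynomial size, and no semi-infinite family of the same size does better by more than a constant. Our constants are large, so the results describe scaling rather than performance in a particular dimension. Three questions remain: 1) matching bounds for other norms, 2) the rate for base classifiers of bounded description length, and 3) an efficient sample-based implementation of the sum-of-squares scheme.

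## A. Supplementary Materials for Section 3 (Upper-Bounding the Certified Radius)

**Proof of Lemma 1.** (i) Write $\mathcal Q=\Lambda(P)$, where $\Lambda$ is affine and the inequalities of $P$ are $s_1,\dots,s_N\ge0$. Put $s_0=1$. The range of $\Lambda$ is finite-dimensional, so there are a finite measure $\zeta$ and densities $q(\alpha,z)$, affine in $\alpha$, with $\Lambda(\alpha)=q(\alpha,\cdot)\zeta$.

For $\zeta$-almost every $z$, the function $q(\cdot,z)$ is nonnegative on a countable dense subset of $P$, and hence on $P$. By Farkas' lemma and Carathéodory's theorem, its restriction to $P$ is a nonnegative combination of a linearly independent subfamily of $s_0|_P,\dots,s_N|_P$. Taking the first such subfamily in a fixed order gives Borel coefficients $c_j(z)\ge0$ with

$$\Lambda(\alpha)=\sum_{j=0}^Ns_j(\alpha)\,c_j\zeta\qquad(\alpha\in P).$$

Every $s_j$ that is used is positive somewhere on $P$, so $c_j\zeta$ is finite. Normalizing the nonzero measures $c_j\zeta$ proves the claim.

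(ii) The set $\mathcal Q$ is bounded in its span. Choose a basis $(\nu_j)$ from $\mathcal Q$ whose determinant, in fixed coordinates, has at least half the supremal absolute value. By Cramer's rule, each $\nu\in\mathcal Q$ has coefficients in $[-2,2]$ in this basis. Let $\Pi_0$ be the average of the $\nu_j$. □

**Proof of Proposition 1.** In case 3, take $A=\{z:\sum_iz_i>0\}$ and $v=(2,\dots,2)$, and note that $|\sum_i\epsilon_i|\le d$. This choice also suffices whenever $t\gtrsim\sqrt d$. We may therefore assume $M\le e^d$ in case 1. In case 2 this inequality follows from the hypothesis.

*Step 1: transport.* Take $\Pi_0$ from Lemma 1(ii), and let $\Pi$ be the average of $\Pi_0$ and the uniform distribution on $B(2\sqrt d)$. Then $\nu\le4M\Pi$ for $\nu\in\mathcal Q$.

By Brenier's theorem (Brenier, 1991), every compactly supported probability measure is the image of $\gamma$ under the gradient of a convex function on $\mathbb R^d$. Let $\psi$ be this function for $\Pi$, and let $\varphi$ be its convex conjugate. Then $w\in\partial\varphi(\nabla\psi(w))$ wherever $\nabla\psi(w)$ exists. In particular, $\varphi$ is finite $\Pi$-almost everywhere, so it is finite and continuous on the interior of $B(2\sqrt d)$.

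Put $f_\nu=(d\nu/d\Pi)\circ\nabla\psi$. This function is linear in $\nu$ and satisfies $0\le f_\nu\le4M$. If $W\sim f_\nu\gamma$, then $\nabla\psi(W)\sim\nu$.

*Step 2: the potential is rarely flat.* For $w$ with $z=\nabla\psi(w)\in B(\sqrt d)$, define

$$\Delta_w(u)=\varphi(z+u)-\varphi(z)-\langle w,u\rangle\ge0.$$

For $\lambda>0$, let $K=\{u\in B(\sqrt d/2):\Delta_w(u)\le\lambda\}$, a convex body. We claim that

$$m(K)\le(2000\lambda/d)^{d/2}.\tag{3}$$

This is a version of the classical volume estimate for sections of a convex function (see Gutiérrez, 2001).

The function $b\mapsto m(K\cap(b-K))$ is supported on $2K$ and has integral $m(K)^2$. Hence $K$ contains a translate $a+K_0$ of an origin-symmetric convex body with $m(K_0)\ge2^{-d}m(K)$. Let $U=z+a+K_0/2\subseteq B(2\sqrt d)$.

Suppose that $\nabla\psi(w')=z+u\in U$. For each $h\in K_0$ we have $u+h/2\in K$, so

$$\langle w'-w,h/2\rangle\le\Delta_w(u+h/2)-\Delta_w(u)\le\lambda.$$

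Thus $w'\in w+2\lambda K_0^\circ$, where $K_0^\circ$ is the polar body. The Blaschke–Santaló inequality (Schneider, 2014) gives $m(K_0)m(K_0^\circ)\le m(B(1))^2\le(2\pi e/d)^d$. Therefore

$$\frac{m(K_0)}{2\cdot4^d(2\pi e)^{d/2}}\le\Pi(U)\le\gamma(w+2\lambda K_0^\circ)\le\frac{(2\lambda)^d(2\pi e/d)^d}{(2\pi)^{d/2}\,m(K_0)}.$$

It follows that $m(K)^2\le2(64\pi e^{3/2}\lambda/d)^d$, which implies (3).

*Step 3: the slope is small in a random direction.* Let $\theta$ have independent coordinates uniform on $[-1,-\frac12]\cup[\frac12,1]$, and put $\hat\theta=\theta/|\theta|$. The density of $\theta$ is at most $1$. Also $|\hat\theta_i|\le2/\sqrt d$, and given the magnitudes, the signs are independent and uniform. We show that, for some $t_0\lesssim t$, with probability at least $3/4$ over $\theta$,

$$P_{W\sim f_\nu\gamma}\big(|\langle\hat\theta,W\rangle|>t_0\big)\le0.01\qquad\text{for all }\nu\in\mathcal Q.\tag{4}$$

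*Case 1.* Fix $\nu$, let $\Sigma=E[WW^\top]$, and put $\beta=4\log(4\sqrt2M)$. For a unit vector $a$, Jensen's inequality and $f_\nu\le4M$ give

$$a^\top\Sigma a\le4\log Ee^{\langle a,W\rangle^2/4}\le\beta,\qquad\operatorname{tr}\Sigma\le4\log Ee^{|W|^2/4}\le\beta+2d.$$

For every vector $a$ we have $Ee^{\langle\hat\theta,a\rangle}\le e^{2|a|^2/d}$. We linearize with an independent $G\sim\gamma$, as in Hsu et al. (2012). For $\alpha=d/(16\beta)$,

$$Ee^{\alpha\hat\theta^\top\Sigma\hat\theta}=Ee^{\sqrt{2\alpha}\langle\hat\theta,\Sigma^{1/2}G\rangle}\le Ee^{G^\top\Sigma G/(4\beta)}=\det\Big(I-\frac{\Sigma}{2\beta}\Big)^{-1/2}\le e^{\operatorname{tr}\Sigma/(2\beta)}.$$

So, except with probability $1/(4M)$,

$$\hat\theta^\top\Sigma\hat\theta\le\frac{8\operatorname{tr}\Sigma+16\beta\log(4M)}{d}\le16+\frac{6\beta^2}{d}.$$

A union bound over $\nu$ and Markov's inequality give (4) with $t_0=10\sqrt{16+6\beta^2/d}$.

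*Case 2.* We use the near-orthogonality of Hermite ridge functions, familiar from statistical query bounds (Diakonikolas et al., 2017). Let $\mathrm{He}$ be the monic Hermite polynomial of degree $2\ell$, and set $h_\theta(w)=\mathrm{He}(\langle\hat\theta,w\rangle)/\sqrt{(2\ell)!}$. In $L^2(\gamma)$ we have $\langle h_\theta,h_{\theta'}\rangle=\langle\hat\theta,\hat\theta'\rangle^{2\ell}$.

Let $\Gamma=E[h_\theta\otimes h_\theta]$, and let $\theta'$ be an independent copy of $\theta$. Even moments of a sum with random signs are at most the corresponding Gaussian moments, so

$$\|\Gamma\|_{\rm HS}^2=E\langle\hat\theta,\hat\theta'\rangle^{4\ell}\le(4\ell-1)!!\,(4/d)^{2\ell}\le(8\ell/d)^{2\ell}.$$

Let $\mathsf P$ be the orthogonal projection onto the span of the functions $f_\nu$. Its rank is at most $M$, so

$$E\|\mathsf Ph_\theta\|_2^2=\operatorname{tr}(\mathsf P\Gamma)\le\sqrt M\,(8\ell/d)^\ell\le\frac1{16M}.$$

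With probability at least $3/4$, therefore, $\|\mathsf Ph_\theta\|_2^2\le1/(4M)$. Since $\|f_\nu\|_2^2\le4M$, this gives $|\langle f_\nu,h_\theta\rangle|\le1$ for all $\nu\in\mathcal Q$.

The zeros of $\mathrm{He}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2\ell-1}$. Thus $\mathrm{He}(y)=\prod_{i=1}^\ell(y^2-r_i^2)$ with $r_i^2\le8\ell$. The polynomial $\mathrm{He}(y)+(8\ell)^\ell$ is consequently nonnegative, and it is at least $200(8\ell)^\ell$ when $|y|>40\sqrt\ell$. Its mean at $y=\langle\hat\theta,W\rangle$ is at most $\sqrt{(2\ell)!}+(8\ell)^\ell\le2(8\ell)^\ell$. Markov's inequality gives (4) with $t_0=40\sqrt\ell$.

*Step 4: the decision region.* Put

$$c_1=e^{-20}/2000,\qquad s=t_0/(c_1\sqrt d),\qquad\lambda=c_1ds^2.$$

If $s>1/2$, then $t\gtrsim\sqrt d$ and we are done. Otherwise $u=s\theta$ lies in $B(\sqrt d/2)$.

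Call $w$ *flat* if $\nabla\psi(w)\in B(\sqrt d)$ and $\min\{\Delta_w(u),\Delta_w(-u)\}\le\lambda$. The density of $u$ is at most $s^{-d}$, so by (3) each $w$ is flat with probability at most $2e^{-10d}$. With probability at least $1/2$, the flat set thus has $\gamma$-measure at most $4e^{-10d}$. Its measure under every $f_\nu\gamma$ is then at most $16Me^{-10d}<0.01$. Fix $\theta$ for which this and (4) both hold.

For each $\nu\in\mathcal Q$, with probability at least $0.98$ the vector $W\sim f_\nu\gamma$ is not flat and satisfies $|\langle W,u\rangle|\le s\sqrt d\,t_0=\lambda$. On this event $\epsilon=\nabla\psi(W)$ obeys

$$\varphi(\epsilon+u)>\varphi(\epsilon)\qquad\text{and}\qquad\varphi(\epsilon-u)>\varphi(\epsilon).$$

Set $v=u/2$ and $A=\{z\in B(5\sqrt d/4):\varphi(z+v)>\varphi(z-v)\}$. The two inequalities give $v+\epsilon\in A$ and $-v+\epsilon\notin A$. Finally, $\|v\|_\infty\le s/2$, and the conclusion passes to convex combinations. □

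**Proof of Theorem 2.** If $\mathcal Q$ is polyhedral, replace it by the $N+1$ measures of Lemma 1(i). In all cases, add $\delta_0$ and the law $\mathcal N(0,\sigma^2I_d)$ conditioned on $X$, and convolve every measure with $\kappa$. The resulting measures are supported in $B(2R)$. We apply Proposition 1 in units of $2R/\sqrt d=40\sigma$.

For the polyhedral type, use case 1 with $M=N+3$, or case 3 if it gives a smaller $t$.

For the other types, take $M=4N^2$ and $k=k(N)$. If $d/k<128\cdot56^7(2e)^6$, use case 3. Otherwise $N<\binom{d+k+1}{k+1}\le(2ed/k)^{2k}$, and so

$$16M^{3/2}\le128(2ed/k)^{6k}\le(d/(56k))^{7k}.$$

Case 2 then applies with $\ell=7k$.

In every case we obtain $A$ and $v$ with $|v|\le4R$ and $|v|\lesssim\sigma T(N)$. We may intersect $A$ with $B(6R)$. Fix $b$ with $|b|=20R$, and define

$$g_1=\mathbf 1_{A\cup(A+b)}*\kappa,\qquad g_2=1-g_1.$$

By (2), one convolution with $\rho$ makes an indicator $\frac12$-Lipschitz, and $\frac12<1/\sigma$. The second convolution makes its bounded gradient continuous.

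Let $D$ be uniform on $(v,1)$ and $(b-v,2)$. These points are at least $12R$ apart. Because $\delta_0$ was added, $g$ classifies them correctly. Gaussian noise leaves $X$ with probability at most $1/400$, so $g_y^\sigma\ge0.98\cdot399/400>0.9$ at both points. The instance is therefore admissible.

Every scheme with values in $\mathcal Q$ predicts class 2 at $-v$ and class 1 at $b+v$. Both radii are thus at most $2|v|$. □

## B. Supplementary Materials for Section 4 (Attaining the Bound)

**Proof of Proposition 2.** The measures $\nu*\kappa$ are supported in $B(19\sqrt d)\subseteq X$. Define

$$F_v(x)=E_{\epsilon\sim\nu_v*\kappa}\,g(x+\epsilon),\qquad\tilde g(x)=E_{\epsilon\sim\gamma*\kappa}\,g(x+\epsilon).$$

Then $\|F_v(x)-\tilde g(x+v)\|_1\le\eta$, and $\tilde g$ is $1$-Lipschitz into $\ell_1^n$. For $\omega\in[0,21]^n$, let

$$H(x,\omega)=\max_{v\in V}\Big\{\langle\omega,F_v(x)\rangle-\frac{21|v|}{T}\Big\},\qquad H_0(x,\omega)=\sup_{v\in\mathbb R^d}\Big\{\langle\omega,\tilde g(x+v)\rangle-\frac{21|v|}{T}\Big\}.$$

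Substituting $z=x+v$ shows that $H_0$ is $(21/T)$-Lipschitz in $x$. Its supremum can be restricted to $B(T)$, since other shifts have negative value. Passing to the net $V$ gives $|H-H_0|\le63\eta$.

We next show that $H$ is itself Lipschitz in $x$. Each function $\phi=\langle\omega,F_v\rangle$ is obtained by convolving a function bounded by $21$ twice with $\rho$. By (2),

$$|\phi(x+u)-2\phi(x)+\phi(x-u)|\le21|u|^2.$$

Hence $\phi+\frac{21}2|\cdot|^2$ is convex, and so is $H(\cdot,\omega)+\frac{21}2|\cdot|^2$. At a point where $H(\cdot,\omega)$ has a gradient $p\ne0$, take $u=p/(T|p|)$. Then

$$\frac{|p|}T-\frac{21}{2T^2}\le H(x+u,\omega)-H(x,\omega)\le126\eta+\frac{21}{T^2},$$

which gives $|p|\le33/T$. Since $H(\cdot,\omega)$ is locally Lipschitz, it is $(33/T)$-Lipschitz. Also, $H$ is $1$-Lipschitz in $\omega$ for the maximum norm.

Put $a_i(x)=20\max\{0,1-\operatorname{dist}(x,S_i)/R\}$, and let $\xi$ be uniform on $[0,1]^n$. Let $v(x,\xi)$ be the first maximizer in $H(x,a(x)+\xi)$, in a fixed order on $V$. Define

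$$\mu(x)=\big(E_\xi\,\nu_{v(x,\xi)}\big)*\kappa.$$

As a function of $\xi_i$, the quantity $H(x,a(x)+\xi)$ is piecewise affine. Away from finitely many points, its slope is the $i$th component of $F_{v(x,\xi)}(x)$. Integrating over $\xi_i$ gives

$$g_i^\mu(x)=E_\xi\Big[H(x,a(x)+\xi)\big|_{\xi_i=1}-H(x,a(x)+\xi)\big|_{\xi_i=0}\Big].$$

Therefore $C(\mu)\le2(33/T+20/R)\le68/T$.

If $x\in S_y$, then $a_y(x)=20$ and the other components of $a(x)$ vanish. Comparing the maximizer $v$ with $0$ gives $20F_v(x)_y+1\ge20F_0(x)_y$. By (2), $F_0(x)_y\ge g_y^\sigma(x)-\eta-4e^{-12d}\ge0.88$. Hence $g_y^\mu(x)\ge0.83$. □

**Proof of Lemma 2.** It suffices to approximate each $\gamma_v$, $v\in V$, within $\eta/4$ by a positive measure of the required form, before restriction and normalization. Indeed, restricting to $B(7\sqrt d)$ adds at most $e^{-12d}\le\eta/4$ to the error, and normalizing at most doubles it.

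(i) Let $\tau^2=T/(16\sqrt d)\le1/16$. Write $\phi_z$ for the density of $\mathcal N(z,(1-\tau^2)I_d)$, and $w_v$ for the density of $\mathcal N(v,\tau^2I_d)$ relative to $\mathcal N(0,\tau^2I_d)$. Draw $Z_1,\dots,Z_J$ independently from $\mathcal N(0,\tau^2I_d)$. The function

$$\hat\gamma_v=\frac1J\sum_{j=1}^Jw_v(Z_j)\,\phi_{Z_j}$$

has expectation equal to the density of $\gamma_v$. Use $\|h\|_1^2\le\int h^2/\phi_v$ and $\int\phi_z^2/\phi_v=e^{|z-v|^2/(1-\tau^2)}$, followed by Cauchy–Schwarz, to obtain

$$\begin{aligned}E\|\hat\gamma_v-\gamma_v\|_{\rm TV}^2&\le\frac1J\,E_{Z\sim\mathcal N(v,\tau^2I_d)}\Big[w_v(Z)\,e^{|Z-v|^2/(1-\tau^2)}\Big]\\&\le\frac1J\,e^{3|v|^2/(2\tau^2)}\Big(1-\frac{4\tau^2}{1-\tau^2}\Big)^{-d/4}\le\frac{e^{25T\sqrt d}}{J}.\end{aligned}$$

For $J=\lceil64\eta^{-2}e^{25T\sqrt d}\rceil$, the error for a given $v$ is at most $\eta/4$ with probability at least $1/2$. Repeat the draw $\lceil d\log_2(300T^3)\rceil+1$ times independently. By a union bound, with positive probability every $v\in V$ is served by some repetition. The total number of measures used is $e^{O(T\sqrt d)}$.

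(ii) The function $h_v=\sqrt{d\gamma_v/d\gamma}=e^{\langle v,\cdot\rangle/2-|v|^2/4}$ has unit norm in $L^2(\gamma)$. By the Hermite generating function, its component of degree $i$ has squared norm $e^{-|v|^2/4}(|v|^2/4)^i/i!$. Let $P_v$ be its projection onto polynomials of degree at most $j$. Bounding the Poisson tail gives $\|h_v-P_v\|_2^2\le2^{-j}e^{T^2/4}$. Consequently

$$\|P_v^2\gamma-\gamma_v\|_{\rm TV}\le2\|P_v-h_v\|_2\le2e^{-8T^2}\le\eta/4.\qquad\square$$

**Proof of Theorem 3.** The singleton $\{\rho*\kappa\}$ is a family of each type. By (2), it gives $C(\mu)\le1/2$ and confidence at least $0.8$ on the data. This settles all cases in which $T(N)$ is bounded by an absolute constant.

For the polyhedral type with $\log N\ge c_0\sqrt d$, apply Lemma 2(i) and Proposition 2 with $T=\min\{\sqrt d,\log N/(c_0\sqrt d)\}$.

For the other types with $k(N)\ge50$, apply Lemma 2(ii) and Proposition 2 with $j=\lfloor k(N)/2\rfloor$ and $T=\sqrt{j/25}$. The Gram matrix representation of sums of squares shows that the resulting family is semidefinite of size $\binom{d+j}{j}\le N$. Its span has dimension at most $\binom{d+2j}{2j}\le N$, so it also lies in a semi-infinite family of size $N$. □

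## C. Supplementary Materials for Section 5 (Families Tailored to the Instance)

Throughout this section, $b$ is a vector of length $20R$.

**Proof of Theorem 4.** Let $A_1=B(6R),A_2,A_3,\dots$ be dense among the Borel subsets of $B(6R)$ for the distance $m(A\triangle A')$. Put

$$g_1=\mathbf 1_{\bigcup_j(A_j+jb)}*\kappa,\qquad g_2=1-g_1,$$

and let $D$ be uniform on $(b,1)$ and $(-b,2)$. The correct component of $g$ equals $1$ within distance $R$ of each data point, so the instance is admissible. The regularity of $g$ follows as in Theorem 2.

Given $\mathcal Q$, take $A$ and $v$ from the proof of Theorem 2. Since $\kappa$ has a bounded density, some $j$ satisfies $\|(\mathbf 1_A-\mathbf 1_{A_j})*\kappa\|_\infty\le0.01$. Every scheme with values in $\mathcal Q$ then has $g_1^\mu(jb+v)\ge0.97$ and $g_1^\mu(jb-v)\le0.03$. Thus $C(\mu)\ge0.47/|v|$. □

**Proof of Theorem 5.** *Upper bound.* Enumerate $\{\pm1/\sqrt d\}^d$ as $(\theta_j)$, and let $A_j=\{z\in B(6R):\langle\theta_j,z\rangle>0\}$. Let $g_1$ be the indicator of $\bigcup_j(A_j+jb)$, and let $g_2=1-g_1$. Take $D$ uniform on the points $(jb+2\sigma\theta_j,1)$. The Gaussian confidence at these points exceeds $0.97-1/400$, so the instance is admissible.

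Given $\mathcal Q$, apply Lemma 1(ii) with $M=N^2+1$. For $0<s\le R$, every scheme with values in $\mathcal Q$ satisfies

$$g_1^\mu(jb-s\theta_j)\le2M\,\Pi_0\big(\langle\theta_j,\epsilon\rangle>s\big).$$

The right side vanishes at $s=R$. By Hoeffding's inequality, its average over $j$ is at most $2Me^{-ds^2/(2R^2)}$. A radius greater than $2\sigma+s$ requires the left side to be at least $1/2$. Hence $r^\mu\le2\sigma+R$ and

$$P_D(r^\mu>2\sigma+s)\le\min\big\{1,\ 4Me^{-ds^2/(2R^2)}\big\}.$$

Integrating over $s$ proves the upper bound.

*Lower bound.* For $N<6400e^2$, use the singleton from Theorem 3. Otherwise put

$$T=\min\Big\{\sqrt d,\ \sqrt{\tfrac12\log(N/6400)}\Big\}.$$

Draw $Z_1,\dots,Z_N$ independently from $\mathcal N(0,2I_d)$, and let $\chi$ be the indicator of $B(6\sqrt{2d})$. Let $\mathcal Q$ be the convex hull of the measures $\rho*\delta_{\chi(Z_j)Z_j}$. It lies in a family of size $N$ of each type. At inputs within distance $T$ of $S_i$, let $\mu$ select a generator with the largest class-$i$ confidence. These neighborhoods are disjoint. Elsewhere, choose any generator.

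Fix $x\in S_y$, put $\bar g=g_y*\gamma$, and for $|u|\le T$ define

$$\phi_u(z)=\max\{0,\bar g(x+u+z)-0.6\}\in[0,0.4].$$

Admissibility gives $E\phi_0(Z_1)\ge0.3$. A Gaussian change of measure and Cauchy–Schwarz give $0.09\le e^{T^2/2}E\phi_u(Z_1)^2$. Together with (2), this implies

$$E[(\chi\phi_u)(Z_1)]\ge0.225e^{-T^2/2}-0.4e^{-12d}\ge0.1e^{-T^2/2}.$$

The value $\bar g(x+u+z)$ is the inner product in $L^2(\gamma)$ of $g_y(x+z+\cdot)$, which has norm at most $1$, and $d\gamma_u/d\gamma$, which has norm at most $e^{T^2/2}$. For independent random signs $\varepsilon_j$, therefore,

$$E\sup_{|u|\le T}\Big|\frac1N\sum_j\varepsilon_j\,\bar g(x+u+Z_j)\Big|\le\frac{e^{T^2/2}}{\sqrt N}.$$

Applying a $1$-Lipschitz map that fixes $0$ to each term increases this quantity by at most a factor of $2$. Symmetrization bounds the expected uniform deviation by twice the result (Ledoux & Talagrand, 1991). Thus

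$$E\sup_{|u|\le T}\Big|\frac1N\sum_j(\chi\phi_u)(Z_j)-E[(\chi\phi_u)(Z_1)]\Big|\le\frac{4e^{T^2/2}}{\sqrt N}.$$

By Markov's inequality, the empirical average vanishes for some $u$ with probability at most $40e^{T^2}/\sqrt N\le1/2$. Outside this event, every $u$ has an index $j$ with $\chi(Z_j)=1$ and $\bar g(x+u+Z_j)>0.6$. By (2), $g_y^\mu(x+u)>1/2$ for all $|u|\le T$, so $r^\mu(x,y)\ge T$.

By Fubini's theorem, some draw has this property on a set of $D$-measure at least $1/2$. For that draw, $p^\star(\mathcal Q;g,D)\ge T/2$. □
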